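# Uniformly Optimal Methods for Locally Convex Nonlinear Programming: Exact Complexity and the Price of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex composite problems whose differentiable part has a Hölder continuous gradient and is convex only within distance $r$ of the steepest descent curve from the initial point. For every Hölder exponent $\nu\in(0,1]$ and every $r$, we determine the oracle complexity of finding an $\epsilon$-stationary point, up to a factor depending only on $\nu$. For an $L$-Lipschitz gradient, an initial gap $\Delta$ and small $\epsilon$, it is $\Theta(\sqrt{L/r}\,\Delta\,\epsilon^{-3/2})$. One deterministic method attains these bounds without knowing any problem parameter, and no randomized method improves on them. We then also classify problems by the time that steepest descent needs. On this finer scale no uniformly optimal method exists, although the oracle is exact. The smallest possible loss is a logarithm raised to the power $(1+2\nu)/(1+3\nu)$.

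**Keywords:** nonconvex optimization, local convexity, uniformly optimal methods, parameter free methods, lower complexity bounds

**AMS subject classification:** 90C26, 90C25, 90C60, 49M37

## 1 Introduction

This paper concerns the problem
$$\Psi^*:=\inf_{x\in X}\{\Psi(x):=f(x)+\mathcal X(x)\}.\tag{1.1}$$
Here $X\subseteq\mathbb R^d$ is closed and convex, and $\mathcal X$ is convex and continuous on $X$ and equals $+\infty$ elsewhere. The function $f$ may be nonconvex, and for some $H>0$ and $\nu\in(0,1]$,
$$\|f'(x)-f'(y)\|\le H\|x-y\|^\nu\qquad\forall x,y\in X.\tag{1.2}$$
An oracle call returns $f(x)$ and $f'(x)$. A point $x$ is *$\epsilon$-stationary* if $\partial\Psi(x):=f'(x)+\partial\mathcal X(x)$ contains a vector of norm at most $\epsilon$. We fix $x_0\in X$ and $\Delta\ge\Psi(x_0)-\Psi^*$, put
$$M:=\frac{H^{1/\nu}\Delta}{\epsilon^{1+1/\nu}},\qquad \omega:=\frac2{1+3\nu},$$
and assume that $M\ge1$.

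Both extremes of (1.1) are now understood. For convex $f$, Lan [11] and Nesterov [16] gave *uniformly optimal* methods, which reduce the objective at the optimal rate without knowing $H$ or $\nu$. Optimal rates for stationarity are due to Lan, Ouyang and Zhang [12] for smooth composite problems and to Pelleriti et al. [18] for Hölder gradients. For general $f$, gradient descent needs $O(M)$ calls. This is optimal by Carmon et al. [3] for $\nu=1$, and by Zhou, Liu and Suzuki [21] for all $\nu$. Results between the extremes usually assume a global lower bound on the curvature [4, 12, 13].

Ghadimi, Lan and Zhang [8] added a local search step to uniformly optimal methods, so that one algorithm has the convex guarantee when $f$ is convex and the nonconvex guarantee otherwise. Their first motivation was to exploit *local* convexity in problems that are not globally convex. Their bounds, however, give no improvement for such problems. Later work shows that gradient descent often travels through a nearly convex region [7, 14], and that acceleration works close enough to a local minimizer [6, 20]. An accelerated method started farther away may leave the convex region. It is then unclear how much local convexity is worth, and whether it can be exploited without knowing its extent. We answer both questions for the following model.

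**Definition.** A *steepest descent curve* is a continuous map $\gamma:[0,\infty)\to X$, locally absolutely continuous on $(0,\infty)$, with $\gamma(0)=x_0$ and $-\dot\gamma\in\partial\Psi(\gamma)$ almost everywhere. Problem (1.1) is *$r$-locally convex* if it has such a curve for which $f$ is convex on $X\cap\mathcal B(\gamma(t),r)$ for every $t\ge0$.

Outside this tube we assume only (1.2) and the gap bound. Let $\mathcal P(r)$ be the class of these problems, in all dimensions, for given $H,\nu,\Delta$. Our contribution has three parts.

First, we show that the complexity of $\mathcal P(r)$ is of order
$$N(r):=\min\left\{M,\ \left[M^\nu\max\left\{1,\frac{\Delta}{\epsilon r}\right\}\right]^\omega\right\}.\tag{1.3}$$
For $\nu=1$ and $H=L$, this passes from $L\Delta/\epsilon^2$ through $\sqrt{L/r}\,\Delta/\epsilon^{3/2}$ to $\sqrt{L\Delta}/\epsilon$ as $r$ grows. Any fixed $r>0$ lowers the exponent of $1/\epsilon$ from $(1+\nu)/\nu$ to $(4+2\nu)/(1+3\nu)$, which stays bounded as $\nu\to0$.

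Second, we give a deterministic method that attains (1.3) without knowing $H,\nu,\Delta$ or $r$. The only overhead is an additive logarithm of the error in a trial stepsize.

Third, we find where uniform optimality ends. Let $\mathcal P(T,r)$ consist of the problems in $\mathcal P(r)$ for which $\gamma(T)$ is $\epsilon/2$-stationary. For the range of $(T,r)$ in (3.9), its complexity is of order
$$N(T,r):=\left[\frac{HT(\Delta T)^{\nu/2}}{r}\right]^\omega.\tag{1.4}$$
A method that knows $H,\nu,\Delta,\epsilon$ but not $(T,r)$ must lose a factor of order
$$(\log M)^\theta,\qquad\theta:=\frac{1+2\nu}{1+3\nu},\tag{1.5}$$
on one of these classes, and we give a method that loses no more. For smooth problems $\theta=3/4$. Multiplicative prices of adaptivity are known in stochastic optimization [5]. The one in (1.5) arises with an exact oracle.

Section 2 presents two local procedures. Section 3 builds the methods from them, and Section 4 proves the lower bounds.

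**Notation.** The norm is Euclidean, and $\mathcal B(x,\rho)$ is a closed ball. The symbols $O,\Omega,\Theta$ hide factors depending only on $\nu$. A possibly randomized method *solves a class within $q$ calls* if, for every problem in the class, one of its first $q$ queries is $\epsilon$-stationary with probability at least $1/2$. The output counts as a query. The *complexity* of the class is the least such $q$.

## 2 Accelerated prox procedures

Our first procedure solves a proximal subproblem over a ball by the accelerated gradient (AG) method, with the acceptance test of [8, 16]. It returns a certificate of the hybrid proximal extragradient type of Solodov and Svaiter [19]. Its subproblems need no oracle calls.

**Algorithm 1: the procedure $\mathrm{AG}(x,\hat x,\lambda,\rho,A,\delta)$**

0. Set $Q=X\cap\mathcal B(x,\rho)$, $h(u)=\mathcal X(u)+\|u-x\|^2/(2\lambda)$ and $J=1$. Let $p_0=z_0$ be the projection of $\hat x$ onto $Q$.
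1. For $j=1,\dots,J$, with $\alpha_j=2/(j+1)$ and $A_j=Aj(j+1)/(J(J+1))$, set
$$\begin{aligned}
y_j&=(1-\alpha_j)p_{j-1}+\alpha_jz_{j-1},\qquad \ell_j(u)=f(y_j)+\langle f'(y_j),u-y_j\rangle,\\
z_j&=\arg\min_{u\in Q}\{\alpha_jA_j(\ell_j+h)(u)+\tfrac12\|u-z_{j-1}\|^2\},\\
p_j&=(1-\alpha_j)p_{j-1}+\alpha_jz_j.
\end{aligned}$$
2. If $f(p_j)>\ell_j(p_j)+\|z_j-z_{j-1}\|^2/(2A_j)+\alpha_j\delta$ for some $j$, double $J$ and go to step 1.
3. Let $\ell=A^{-1}\sum_j\alpha_jA_j\ell_j$. Return $p=p_J$, $x^+=\arg\min_Q(\ell+h)$, $v=(x-x^+)/\lambda$ and $s=v+f'(x^+)-\ell'$.

With the output we associate
$$m(u):=(\ell+\mathcal X)(x^+)+\langle v,u-x^+\rangle,\qquad e:=\Psi(p)-m(p),\qquad\mathcal E:=e+\frac{\|p-x^+\|^2}{2\lambda}.$$

**Lemma 1.**

a) Algorithm 1 makes $O\big(1+[H^2A^{1+\nu}\delta^{\nu-1}]^{1/(1+3\nu)}\big)$ calls. If $\|x^+-x\|<\rho$, then $s\in\partial\Psi(x^+)$ and $\|s-v\|\le H(2\rho)^\nu$.

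b) If $f$ is convex on $Q$, then $m\le\Psi$ on $Q$, $e\ge0$ and
$$\mathcal E\le\delta+\|x^+-\hat x\|^2/(2A).\tag{2.1}$$
If also $\|x^+-x\|<\rho$, then $m\le\Psi$ on every convex subset of $X$ that contains $Q$ and on which $f$ is convex.

*Proof.* Let $\sigma=\|z_j-z_{j-1}\|$. By (1.2), $f(p_j)-\ell_j(p_j)\le H(\alpha_j\sigma)^{1+\nu}$. Moreover,
$$\frac{\sigma^2}{2A_j}+\alpha_j\delta\ge\sigma^{1+\nu}(2A_j)^{-\frac{1+\nu}2}(\alpha_j\delta)^{\frac{1-\nu}2}.$$
Hence step 2 is passed if $H^2\alpha_j^{1+3\nu}(2A_j)^{1+\nu}\le\delta^{1-\nu}$ for all $j$. Since $A_j\le A(j+1)^2/(J+1)^2$, this holds once $J^{1+3\nu}\ge64H^2A^{1+\nu}\delta^{\nu-1}$. This proves the bound on the calls.

The optimality of $x^+$ gives $m\le\ell+\mathcal X$ on $Q$. If $\|x^+-x\|<\rho$, it gives $v-\ell'\in\partial\mathcal X(x^+)$, so this inequality holds on $X$. Because $\ell$ is a convex combination of linearizations of $f$ at points of $Q$, all remaining claims except (2.1) follow.

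Finally, let $\phi=f+h$ and $A_0=0$. The test in step 2, convexity and the optimality of $z_j$ give, for $u\in Q$,
$$\begin{aligned}
A_j\phi(p_j)&\le A_{j-1}\phi(p_{j-1})+\alpha_jA_j[(\ell_j+h)(z_j)+\delta]+\tfrac12\|z_j-z_{j-1}\|^2\\
&\le A_{j-1}\phi(p_{j-1})+\alpha_jA_j[(\ell_j+h)(u)+\delta]+\tfrac12\|u-z_{j-1}\|^2-\tfrac12\|u-z_j\|^2.
\end{aligned}$$
Sum over $j$ with $u=x^+$, and use $\phi(p)-(\ell+h)(x^+)=\mathcal E$ and $\|x^+-z_0\|\le\|x^+-\hat x\|$. ∎

The second procedure finds a stationary point from a point close to one. Its shrinking proximal steps follow the idea of recursive regularization [1, 12, 18].

**Algorithm 2: the procedure $\mathrm{Finish}(x,\rho)$**

Start from $x_0=x$. For $i=1,2,\dots$:

1. Set $\rho_i=2^{-i}\rho$, $\lambda_i=4\rho_i/(3\epsilon)$ and $\delta_i=10^{-3}\epsilon\rho_i/i^2$.
2. Compute $(p_i,x_i,v_i,s_i)=\mathrm{AG}(x_{i-1},x_{i-1},\lambda_i,\rho_i,\rho_i^2/\delta_i,\delta_i)$.
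3. If $\|x_i-x_{i-1}\|=\rho_i$, report failure. Otherwise, if $\|s_i\|\le\epsilon$, return $x_i$.

**Lemma 2.** Algorithm 2 stops after $O(1+[H\rho^\nu/\epsilon]^\omega)$ calls, and any point it returns is $\epsilon$-stationary. It does not fail if $f$ is convex on $X\cap\mathcal B(x,\rho)$ and $\mathcal B(x,\rho/20)$ contains an $\epsilon/2$-stationary point.

*Proof.* If iteration $i$ does not fail, then $\|v_i\|<3\epsilon/4$. By Lemma 1.a), the procedure stops once $H(2\rho_i)^\nu\le\epsilon/4$, and iteration $i$ costs $O(1+[i^2H\rho_i^\nu/\epsilon]^\omega)$ calls. Summation proves the first statement.

For the second, let $p_0$ be the given $\epsilon/2$-stationary point, and choose $v_0\in\partial\Psi(p_0)$ with $\|v_0\|\le\epsilon/2$. Put $m_0(u)=\Psi(p_0)+\langle v_0,u-p_0\rangle$, $e_0=0$ and $\lambda_0=2\lambda_1$. Write $d_i=p_i-x_i$ and $\mathcal E_0=\|d_0\|^2/(2\lambda_0)$.

All balls used lie in $\mathcal B(x,\rho)$. Thus (2.1) gives $\mathcal E_i\le1.5\delta_i$ for $i\ge1$, and so $\|d_i\|\le\rho_{i+1}$ for all $i\ge0$. Suppose that no iteration before $i$ has failed. Lemma 1.b) gives $m_i(p_{i-1})\le\Psi(p_{i-1})$ and $m_{i-1}(p_i)\le\Psi(p_i)$. Adding these inequalities, we get
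$$\langle v_i-v_{i-1},-\lambda_iv_i+d_i-d_{i-1}\rangle\ge-e_i-e_{i-1}.$$
Completing the square yields
$$\|v_i\|^2-\|v_{i-1}\|^2\le\frac{2(e_i+e_{i-1})}{\lambda_i}+\frac{\|d_i-d_{i-1}\|^2}{\lambda_i^2}\le\frac{4\mathcal E_i}{\lambda_i}+\frac{16\mathcal E_{i-1}}{\lambda_{i-1}}.$$
The right-hand sides sum to less than $0.05\epsilon^2$. Hence $\|v_i\|<3\epsilon/4$, and iteration $i$ does not fail. ∎

## 3 Unified accelerated path-following methods

In this section we keep the accelerated steps inside the tube by following $\gamma$. Near any time, $\gamma$ is the gradient flow of the closed convex function obtained by restricting $\Psi$ to a ball. The theory of such flows [2, Theorems 3.1 and 3.2] gives the following facts.

- For $t>0$, the right derivative of $\gamma$ is minus the least-norm element of $\partial\Psi(\gamma(t))$. Its norm $w(t)$ is nonincreasing.
- The function $E(t):=\Psi(\gamma(t))$ satisfies $E(s)-E(t)=\int_s^tw^2$ for $0\le s\le t$.

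The subgradient inequality also gives, for almost every $t$ and all $u\in X\cap\mathcal B(\gamma(t),r)$,
$$\tfrac12\tfrac d{dt}\|\gamma(t)-u\|^2\le\Psi(u)-E(t).\tag{3.1}$$

Given a guess $D>0$ of the gap, the *stopped curve* is obtained by freezing $\gamma$ when $E$ reaches $\Psi(x_0)-D$, and setting $w=0$ from then on. Its speed is still nonincreasing, the energy identity still holds, and $w(t)^2\le D/t$. It satisfies (3.1) for those $u$ with $\Psi(u)\ge\Psi(x_0)-D$.

### 3.1 Accelerated path-following method

Call $R:(0,\infty)\to(0,\infty)$ a *profile* if $R(t)/t^{1/4}$ is nondecreasing and $R(t)/t^2$ is nonincreasing. It prescribes the accuracy at time $t$.

**Algorithm 3: the accelerated path-following (APF) method**

Input: a profile $R$, a number $D>0$, and $\lambda_1>0$ with $\lambda_1D\le R(\lambda_1)^2$. Set $t_0=0$ and $v_0=0$. For $k=1,2,\dots$:

1. Set $t_k=t_{k-1}+\lambda_k$, $R_k=R(t_k)$ and $\delta_k=R_k^2/t_k$.
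2. Compute $(p_k,x_k,v_k,s_k)=\mathrm{AG}(x_{k-1},\,x_{k-1}-\lambda_kv_{k-1},\,\lambda_k,\,9R_k,\,200\lambda_k,\,\delta_k)$.
3. Set $\lambda_{k+1}=\lambda_k+\min\{\lambda_k/200,\ \delta_k/\|v_k\|^2\}$.
4. Abort if $t_k/\lambda_{k+1}>6000(1+\sqrt{6Dt_k}/R_k)$.

This is an inexact implicit Euler scheme, and part a) below is in the spirit of the error estimates of Nochetto, Savaré and Verdi [17]. Step 3 adapts the stepsize to the unknown speed of the curve. Step 4 bounds the cost when the guesses are wrong.

**Theorem 3.** In parts a) and b), suppose that the problem is $r$-locally convex and that $K$ iterations have been performed, with $18R_K\le r$ and $\Psi(p_k)\ge\Psi(x_0)-D$ for $k\le K$. Let $\gamma,E,w$ refer to the stopped curve.

a) For $k\le K$, we have $\|x_k-\gamma(t_k)\|\le5R_k$ and $\Psi(p_k)\le E(t_k)+165R_k^2/\lambda_k$.

b) For $k\le K$, we have $t_k/\lambda_{k+1}\le6000(1+t_kw(t_k/6)/R_k)$. In particular, these iterations do not abort.

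c) For any problem and any $t\ge\lambda_1$, the iterations $k+1$ with $t_k\in[t,2t)$ cost
$$O\left(\frac{\sigma}{R(t)}+\left[\frac{Ht\sigma^\nu}{R(t)}\right]^\omega\right)\tag{3.2}$$
calls, where $\sigma=R(t)+\sqrt{Dt}$. For those covered by b), one may take $\sigma=R(t)+tw(t/6)$. The first iteration obeys (3.2) with $t=\lambda_1$ and $\sigma=R(\lambda_1)$.

*Proof.* We begin with a). Let $\gamma_k,E_k,w_k$ be the values at $t_k$. With $g_0=0$ and $a_0=0$, put
$$g_k=\frac{\gamma_{k-1}-\gamma_k}{\lambda_k},\quad a_k=\lambda_k\|v_k-g_k\|,\quad b_k=\lambda_k\|g_k-g_{k-1}\|,\quad\Sigma_k=\sum_{i\le k}a_i^2.$$
Summation by parts gives two expressions for the quantity
$$\begin{aligned}
\Phi_k&:=\lambda_1^2\|g_1\|^2+\sum_{i<k}(\lambda_{i+1}^2-\lambda_i^2)\|g_i\|^2\\
&=\lambda_k^2\|g_k\|^2+\sum_{i=2}^k\lambda_i^2(\|g_{i-1}\|^2-\|g_i\|^2).
\end{aligned}\tag{3.3}$$
Since $R$ is a profile, $\sum_{i\le k}\lambda_i\delta_i\le R_k^2t_k^{-1/2}\sum_{i\le k}\lambda_it_i^{-1/2}\le2R_k^2$. Also, $\lambda_1^2\|g_1\|^2\le\lambda_1D\le R_1^2$ and $\|g_i\|^2\le2\|v_i\|^2+2a_i^2/\lambda_i^2$. Using $\lambda_{i+1}+\lambda_i\le3\lambda_i$ and step 3, we obtain
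$$\Phi_k\le13R_k^2+0.03\,\Sigma_{k-1}.\tag{3.4}$$

We prove by induction that $\|x_k-\gamma_k\|\le5R_k$, $\Sigma_k\le75R_k^2$ and $w_k\le\|g_k\|$. Assume this for all smaller indices. Since $\|g_{i+1}\|\le w_i$, the norms $\|g_1\|,\dots,\|g_k\|$ are nonincreasing.

The arc $\gamma([t_{k-1},t_k])$ has length at most $4R_k$. Indeed, for $k=1$ its squared length is at most $\lambda_1D$. For $k\ge2$ it is at most $\lambda_k^2\|g_{k-1}\|^2\le\Phi_k\le16R_k^2$, by (3.3) and (3.4). Therefore $Q_k=X\cap\mathcal B(x_{k-1},9R_k)$ contains the arc and lies within distance $r$ of each of its points. In particular, $f$ is convex on $Q_k$.

Integrate (3.1) over the arc and use $E(t)\ge E_k+(t_k-t)w_k^2$. With $q_k:=\lambda_k^2(\|g_k\|^2-w_k^2)$, we get
$$\Psi(u)\ge E_k+\langle g_k,u-\gamma_k\rangle-\frac{q_k}{2\lambda_k}\tag{3.5}$$
whenever $u\in X$ is within distance $r$ of every point of the arc and $\Psi(u)\ge\Psi(x_0)-D$. The choice $u=\gamma_k$ shows that $w_k\le\|g_k\|$. By (3.3) and $\|g_{i+1}\|\le w_i$, we have $\sum_{i\le k}q_i\le\Phi_k$.

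For $2\le i\le k$, add (3.5) for index $i$ at $u=\gamma_{i-1}$ to (3.5) for index $i-1$ at $u=\gamma_i$. This gives
$$b_i^2\le\lambda_i^2(\|g_{i-1}\|^2-\|g_i\|^2)+q_i+2q_{i-1}.$$
As $b_1^2\le\Phi_k$, it follows that $\sum_{i\le k}b_i^2\le5\Phi_k$.

Next, (3.5) at $u=p_k$ and the inequality $m_k(\gamma_k)\le E_k$ give
$$\langle v_k-g_k,p_k-\gamma_k\rangle\ge-e_k-\frac{q_k}{2\lambda_k}.$$
For $Z_k=x_k-\gamma_k$ we deduce
$$\begin{aligned}
\|Z_k\|^2&=\|Z_{k-1}\|^2-2\lambda_k\langle v_k-g_k,Z_k\rangle-a_k^2\\
&\le\|Z_{k-1}\|^2+q_k+2\lambda_ke_k+2a_k\|p_k-x_k\|-a_k^2\\
&\le\|Z_{k-1}\|^2+q_k+4\lambda_k\mathcal E_k-\tfrac12a_k^2.
\end{aligned}\tag{3.6}$$
By (2.1) and $\lambda_k\|v_k-v_{k-1}\|\le a_k+2a_{k-1}+b_k$,
$$4\lambda_k\mathcal E_k\le4\lambda_k\delta_k+0.06(a_k^2+a_{k-1}^2+b_k^2).$$
Summing (3.6) over the indices up to $k$ gives
$$\|Z_k\|^2+0.5\Sigma_k\le8R_k^2+1.3\Phi_k+0.12\Sigma_k.$$
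By (3.4), $\|Z_k\|^2+\Sigma_k/3\le25R_k^2$, which completes the induction.

For the other claim in a), note that $\Psi(p_k)\le E_k+\|v_k\|\,\|p_k-\gamma_k\|+\mathcal E_k$. Here $\lambda_k\|v_k\|\le9R_k$ and $\|p_k-\gamma_k\|\le18R_k$, while (2.1) gives $\lambda_k\mathcal E_k\le R_k^2+(27R_k)^2/400\le3R_k^2$.

To prove b), put $\Lambda=\lambda_{k+1}$, $\bar w=w(t_k/6)$ and $\mu_i=\lambda_{i+1}-\lambda_i$. Consider the indices with $t_k/2<t_i\le t_k$. If $i=1$ is among them, then $\Lambda\ge t_k/2$ and we are done. Otherwise $t_{i-1}\ge t_i/3\ge t_k/6$, so $\|v_i\|\le\bar w+a_i/\lambda_i$. Also, $\delta_i\ge R_k^2/(16t_k)$. By step 3, each such index satisfies
$$\lambda_i=200\mu_i\qquad\text{or}\qquad\lambda_i\le\frac{4\sqrt{\mu_it_k}}{R_k}(\lambda_i\bar w+a_i).$$
Sum over these indices. The Cauchy–Schwarz inequality, with $\sum\mu_i\le\Lambda$, $\sum\lambda_i^2\le\Lambda t_k$ and $\Sigma_k\le81R_k^2$, gives
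$$\frac{t_k}2\le200\Lambda+\frac{4\Lambda t_k\bar w}{R_k}+36\sqrt{\Lambda t_k}.$$
Since $36\sqrt{\Lambda t_k}\le t_k/4+1296\Lambda$, part b) follows.

For c), step 4 or part b) shows that there are $O(\sigma/R(t))$ such iterations. They end before time $6t$, and their tolerances are at least $R(t)^2/(6t)$. Now apply Lemma 1.a) and the concavity of $\lambda\mapsto\lambda^{(1+\nu)/(1+3\nu)}$. ∎

For $n\ge1$, let $\mathrm{Run}(D,T,n)$ denote Algorithm 3 with
$$S=\sqrt{DT},\qquad R(t)=\frac Sn\left(\frac tT\right)^{1/4},\qquad\lambda_1=\frac T{n^4}.$$
Unless it aborts, it stops at the first $K$ with $t_K\ge T$ and calls $\mathrm{Finish}(x_K,100R_K)$. We have $t_K\le3T$, $R_K\le2S/n$, and $R(t)\le\sqrt{Dt}$ for $t\ge\lambda_1$. Summing (3.2) over dyadic $t$ and using Lemma 2, we see that on every problem a run costs
$$O\big(n+[nHTS^{\nu-1}]^\omega+[H(S/n)^\nu/\epsilon]^\omega\big)\tag{3.7}$$
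calls.

### 3.2 Problem-parameter free method

As in [8], we run a local search alongside the accelerated method. When a run is unsuccessful, its function values tell us which of our two guesses to increase.

**Algorithm 4: the unified accelerated path-following (UAPF) method**

Input: $x_0$, $\epsilon$ and any $\beta_0>0$. Alternate oracle calls between the following threads until one of them returns a point.

*Local search.* Start with $x=x_0$ and $\beta=\beta_0$, and repeat:

1. Compute $x^+=\arg\min_u\{\langle f'(x),u\rangle+\mathcal X(u)+\|u-x\|^2/(2\beta)\}$.
2. If $\|f'(x^+)-f'(x)+(x-x^+)/\beta\|\le\epsilon$, return $x^+$.
3. If $\Psi(x^+)\le\Psi(x)-\beta\epsilon^2/8$, accept $x\leftarrow x^+$ and double $\beta$. Otherwise halve $\beta$.

*Path following.* Wait for the first accepted stepsize $\beta$. Set $D=\beta\epsilon^2/8$ and $n=1$, and repeat:

1. Execute $\mathrm{Run}(D,4D/\epsilon^2,n)$ from $x_0$.
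2. If Algorithm 3 produced some $p_k$ with $\Psi(p_k)<\Psi(x_0)-D/2$, double $D$. Otherwise double $n$.

**Theorem 4.** Let $\beta_*=(2/\epsilon)(\epsilon/(4H))^{1/\nu}$. On every problem in $\mathcal P(r)$, Algorithm 4 returns an $\epsilon$-stationary point within
$$O\big(N(r)+|\log(\beta_0/\beta_*)|\big)$$
calls. Without local convexity, the same holds with $M$ in place of $N(r)$.

*Proof.* The vector tested in the local search belongs to $\partial\Psi(x^+)$. Suppose that $\beta\le\beta_*$, and let $G=\|x-x^+\|/\beta$. If $G\le\epsilon/2$, the test succeeds by (1.2). Otherwise $H(\beta G)^\nu\le G/2$, so
$$\Psi(x^+)\le\Psi(x)-\beta G^2+H(\beta G)^{1+\nu}\le\Psi(x)-\beta\epsilon^2/8.$$
Thus $\beta$ is halved only when $\beta>\beta_*$. At most $16\Delta/(\beta_*\epsilon^2)=O(M)$ steps with $\beta\ge\beta_*/2$ are accepted. The local search therefore ends within $O(M+|\log(\beta_0/\beta_*)|)$ calls. Its first acceptance takes $O(1+|\log(\beta_0/\beta_*)|)$ calls, and the initial guess $D_0$ satisfies
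$$\min\{\beta_0,\beta_*/2\}\,\epsilon^2/8\le D_0\le\Delta.$$

In the second thread, $D$ is doubled only if $D<2\Delta$. Hence $D\le4\Delta$ throughout. Consider a run with $n\ge420D/(\epsilon r)$ in which $\Psi(p_k)\ge\Psi(x_0)-D/2$ for all $k$. Then $105R_K\le r$, so Theorem 3 applies and the run does not abort. Part b) gives $1/\lambda_K=O(n/T)$, and part a) then gives
$$E(t_K)\ge\Psi(x_0)-D/2-O(D/n).$$
If $n$ exceeds an absolute constant, the curve has therefore not been stopped by time $t_K$. Thus $w(t_K)^2\le D/T=\epsilon^2/4$, and $\gamma(t_K)$ is $\epsilon/2$-stationary. By Lemma 2 the run succeeds. Consequently,
$$n=O(\max\{1,D/(\epsilon r)\})\tag{3.8}$$
at all times.

By (3.7), each run costs $O(n+[nHD^\nu/\epsilon^{1+\nu}]^\omega)$ calls. Each unsuccessful run doubles $n$ or $D$. With $\bar n=\max\{1,\Delta/(\epsilon r)\}$, summation using (3.8) bounds the total by
$$O\big(\bar n+[\bar nM^\nu]^\omega+\log(\Delta/D_0)\big).$$
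The logarithm is $O(M^{\nu\omega}+|\log(\beta_0/\beta_*)|)$. If $[\bar nM^\nu]^\omega\le M$, then $\bar n\le M$, and so $\bar n\le\bar n^{(1+\nu)\omega}\le[\bar nM^\nu]^\omega$. Otherwise the bound for the local search applies. ∎

### 3.3 Adapting to the descent time

We now turn to $\mathcal P(T,r)$. Let $c_\nu\in(0,1]$ be a constant that will be fixed in Section 4. Call $(T,r)$ *admissible* if
$$T\le\Delta/\epsilon^2,\qquad r\le c_\nu\epsilon T,\qquad Hr^\nu\ge\sqrt{\Delta/T},\qquad N(T,r)\le M.\tag{3.9}$$
The first condition is natural because $\gamma(4\Delta/\epsilon^2)$ is always $\epsilon/2$-stationary. The next two say that the tube is thin compared with the distance $\epsilon T$, but at least one typical gradient step wide. The last says that (1.4) is no worse than the nonconvex bound.

**Theorem 5.** Suppose that $H,\nu,\Delta,\epsilon$ are known. Let $(T,r)$ be admissible and $N=N(T,r)$.

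a) Given $(T,r)$, a deterministic method solves $\mathcal P(T,r)$ within $O(N)$ calls.

b) One deterministic method, independent of $(T,r)$, solves $\mathcal P(T,r)$ within $O(N\log^\theta(2N))$ calls.

*Proof.* We use $D=\Delta$, so stopping the curve has no effect. Put $S=\sqrt{\Delta T}$. By (3.9),
$$1\le S/r\le(S/r)^{(1+\nu)\omega}\le N,\qquad[Hr^\nu/\epsilon]^\omega\le N.\tag{3.10}$$
Part a) follows from Theorem 3, Lemma 2 and (3.7), applied to $\mathrm{Run}(\Delta,T,210S/r)$.

For b), perform the following trial for $B=1,2,4,\dots$. Let $\rho(t)=Ht(\Delta t)^{\nu/2}/B$, and define $T_B$ by $\sqrt{\Delta T_B}/\rho(T_B)=2B^\omega$. Run Algorithm 3 with
$$R(t)=\frac{\rho(t)}{2000}\quad(t\ge T_B),\qquad R(t)=R(T_B)\left(\frac t{T_B}\right)^{1/4}\quad(t\le T_B),$$
and $\lambda_1=T_B/(4000B^\omega)^4$. At the first iterate reaching each time $2^iT_B$, $i\ge0$, call $\mathrm{Finish}(x_k,100R_k)$, and resume if it fails. Cut the trial off after $C_\nu B^\omega\log^\theta(2B)$ calls.

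Consider the trial with $N^{1/\omega}\le B<2N^{1/\omega}$. It suffices to show that it succeeds when $C_\nu$ is large enough. We have $r/2<\rho(T)\le r$. Since $\sqrt{\Delta t}/\rho(t)$ is proportional to $t^{-(1+\nu)/2}$, (3.10) gives $T_B\le T\le4B^{2\omega}T_B$.

The first time $2^iT_B\ge T$ is reached by an iterate with $t_K<6T$, so that $105R_K\le r$. By Theorem 3 and Lemma 2, the corresponding call to Finish succeeds. All calls to Finish up to that point cost $O(B^\omega)$, by (3.10) and the geometric growth of their radii. The iterations starting before $T_B$ also cost $O(B^\omega)$, by the summation used for (3.7).

There remain $I=O(\log 2B)$ intervals $[t,2t)$ with $t=2^iT_B<T$. Put $\Delta_i=E(t/12)-E(t/6)$. Then $\sum_i\Delta_i\le\Delta$ and $tw(t/6)\le\sqrt{12t\Delta_i}$. The first terms in (3.2) sum to $O(B^\omega)$. The second terms sum to
$$O(B^\omega)\sum_i\left[\left(\frac{R(t)}{\sqrt{\Delta t}}\right)^{\nu\omega}+\left(\frac{\Delta_i}\Delta\right)^{\nu\omega/2}\right]=O\big(B^\omega(1+I^{1-\nu\omega/2})\big).$$
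Here the first series is geometric with terms at most one, and the second is bounded by Hölder's inequality. Since $1-\nu\omega/2=\theta$, the proof is complete. ∎

## 4 Lower complexity bounds

We now show that Theorems 4 and 5 are sharp, even for $X=\mathbb R^d$ and $\mathcal X=0$. Replacing $f$ by $f(a\,\cdot)/(\epsilon a)$ with $a=(\epsilon/H)^{1/\nu}$, we may assume that $H=\epsilon=1$, so that $M=\Delta$. This rescaling preserves (1.3), (1.4) and admissibility.

In our construction, the curve passes through many windows, each of which moves it slightly in a hidden direction. It ends in a small well that cannot be located without learning most of these moves. A method that misses the well must solve a hard nonconvex problem. Within a window we use a smoothed Nemirovski function [10, 15], and we hide its directions by a random rotation as in [3, 9].

### 4.1 A nonconvex chain

The chain of [3] has a dimension-free Lipschitz constant, but we need a dimension-free Hölder constant. The following binary recursion provides one. A different recursive construction is used in [21].

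Fix a smooth nondecreasing $\eta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Write $[U']_\nu$ for the Hölder constant of $U'$. Suppose that $\|U_i'\|\le\Gamma$ and $[U_i']_\nu\le h$ for $i=0,1$, and that $|U_1-U_0|\le D$. If $g$ is a shifted coordinate, then $U=U_0+\eta(g/\varrho)(U_1-U_0)$ satisfies
$$\|U'\|\le\Gamma+O(D/\varrho),\qquad[U']_\nu\le h+O\big((\Gamma+D/\varrho)\varrho^{-\nu}\big).\tag{4.1}$$
Indeed, the part $(1-\eta)U_0'+\eta U_1'$ of the gradient has Hölder constant at most $h+O(\Gamma\varrho^{-\nu})$. The remaining part is bounded by $O(D/\varrho)$ and has Lipschitz constant $O(\Gamma/\varrho+D/\varrho^2)$.

**Lemma 6.** For $L=2^l$, there is a smooth $V:\mathbb R^L\to[0,O(L)]$ with the following properties.

a) $\|V'\|=O(L^{\nu/(2+\nu)})$ and $[V']_\nu=O(1)$.

b) Each $\partial_iV$ is nonnegative, and vanishes when $z_i$ is outside a bounded interval.

c) If all $z_i\ge-2$ and $z_L\le1$, then some $\partial_iV(z)\ge1$.

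d) On $\{z:z_i<1/2\text{ for all }i\ge j\}$, $V$ depends only on $z_1,\dots,z_j$.

*Proof.* Fix a smooth nondecreasing $b$ with $b=0$ on $(-\infty,1/2]$, $b'=1$ on $[1,2]$ and $b=2$ on $[3,\infty)$. Let $\varrho_l=2^{2l/(2+\nu)}$, $D_0=8$ and $D_{l+1}=2D_l+4\varrho_l$. Then $D_l=O(2^l)$. Put $V_0(z)=4b((z+6)/4)$ and
$$V_{l+1}(z',z'')=(1-\eta_l)V_l(z')+\eta_l\,(D_l+V_l(z''))+\varrho_lb(g'/\varrho_l)+\varrho_lb(g''/\varrho_l).$$
Here $g'$ and $g''$ are the last coordinates of $z'$ and $z''$, and $\eta_l=\eta(g'/\varrho_l-1)$. We take $V=V_l$.

Induction gives $0\le V_l\le D_l$ and b). By (4.1), $\|V_l'\|=O(2^l/\varrho_l)$, and the Hölder constant grows at step $l$ by $O(2^l/\varrho_l^{1+\nu})=O(2^{-l\nu/(2+\nu)})$. This proves a).

We prove c) by induction, under the weaker condition that the last coordinate of $V_l$ is at most $\varrho_l$. It holds for $l=0$. For $V_{l+1}$ we have $g''\le2\varrho_l$. If $g'$ or $g''$ lies in $[\varrho_l,2\varrho_l]$, its $b$-term supplies the derivative. Otherwise $g''<\varrho_l$, and either $g'<\varrho_l$ or $g'>2\varrho_l$. In the first case $\eta_l=0$, and we use the hypothesis for $z'$. In the second $\eta_l=1$, and we use it for $z''$.

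For d), if $j\le2^l$, then $V_{l+1}=V_l(z')$ on the given set. If $j>2^l$, the last term vanishes and the hypothesis applies to $z''$. ∎

### 4.2 The hard instances

**Proposition 7.** There is a constant $\kappa\ge1$, depending only on $\nu$, with the following property. Let $n_1,\dots,n_m$ be positive integers, and suppose that $w_{h+1}=w_h/2$, $w_m\ge1$ and $r_h\ge w_1^{1/\nu}$ for all $h$. Put
$$J_h=\left\lfloor\left(n_h^{1-\nu}r_h^{2\nu}/w_h^2\right)^{1/(1+3\nu)}\right\rfloor,\qquad N_h=n_hJ_h,$$
and let $\bar\Delta\ge\max\{\sum_hn_hr_hw_h,\ \sum_hN_h\}$. For every randomized method, there are an index $h$ and an unconstrained problem such that:

- (1.2) holds with $H=1$, the gap is at most $\kappa\bar\Delta$, and the problem is $r_h$-locally convex;
- $\gamma(t)$ is $1/2$-stationary for $t\ge\kappa(r_h+\sum_{i\le h}n_ir_i/w_i)$;
- with probability at least $2/3$, none of the first $\lfloor\frac m8\min_iN_i\rfloor$ queries is $1$-stationary.

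*Proof.* **Step 1: the convex part.** Tile an interval $[0,\bar s)$ with windows $I_k=[s_k-50r,s_k+50r)$, using $n_h$ consecutive windows with $r=r_h$ for stage $h=1,\dots,m$. When discussing a window, we write $w,r,n,J$ for the parameters of its stage, and set
$$G_k=w\sqrt{J/n},\qquad\zeta_k=G_k^{1+1/\nu},\qquad c_k=wr/n.$$
The definition of $J$ gives $J\ge1$ and $J\zeta_k\le c_k$.

Let $\varphi$ be convex and piecewise linear with $\varphi(0)=0$. Its slope starts at $-2w_1$ and increases by $w/n$ at each $s_k$, so it passes from $-2w_h$ to $-w_h$ during stage $h$. The slope is $-1$ on $(\bar s,\bar s+3\bar\Delta)$ and zero afterwards. Thus $\varphi\ge-203\bar\Delta$.

Let $\tau_k$ be the supporting line at $s_k$ whose slope is the mean of the two one-sided slopes. Then
$$\varphi(s)-\tau_k(s)\ge\frac{c_k|s-s_k|}{2r},\qquad\text{with equality on }I_k.\tag{4.2}$$
Give window $k$ a block of variables $\xi_k\in\mathbb R^J$, and define
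$$F_0(s,\xi)=\max\Big\{\varphi(s),\ \max_{k,i}\big[\tau_k(s)+20c_k-4i\zeta_k+G_k\xi_{k,i}\big]\Big\}.$$
Regard $s$ as block $0$, with $G_0=w_1$. With $\mu_k=G_k^{1/\nu-1}/2$, let
$$F(x)=\min_{\tilde x}\Big\{F_0(\tilde x)+\sum_{k\ge0}\frac{\|x_k-\tilde x_k\|^2}{2\mu_k}\Big\}.\tag{4.3}$$
This function is convex, with $F(0)\le0$ and $F\ge-203\bar\Delta$.

Call a piece of $F_0$ *active* if it attains the maximum at the minimizer $\tilde x$. The gradient $F'(x)$ has blocks $(x_k-\tilde x_k)/\mu_k$ and is a convex combination of subgradients of active pieces. Hence
$$0\le\tilde s-s\le\min_hr_h,\qquad0\le G_k(\xi_{k,i}-\tilde\xi_{k,i})\le\zeta_k.\tag{4.4}$$
Together with (4.2), this shows that
$$\text{piece }(k,i)\text{ is inactive if }G_k\xi_{k,i}\le\zeta_k\text{ and }|s-s_k|\ge41r.\tag{4.5}$$

To bound $[F']_\nu$, let $g=F'(x)-F'(x')$. Monotonicity of $\partial F_0$ gives $\sum_k\mu_k\|g_k\|^2\le\|g\|\,\|x-x'\|$. Since $\sum_k\|g_k\|/G_k\le4$, the blocks with $G_k\le\|g\|/8$ have joint norm at most $\|g\|/2$. The other blocks therefore give
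$$\tfrac38\|g\|^2(\|g\|/8)^{1/\nu-1}\le\|g\|\,\|x-x'\|.$$
Thus $[F']_\nu\le8$.

**Step 2: the curve.** Follow the steepest descent curve of $F$ from the origin, up to $s=s_k+45r$ in the last window. Every $\xi_{k,i}$ is nonincreasing. By (4.4) and (4.5), $w\le\dot s\le2w$ while $s\in I_k$. We claim that by the time $s=s_k+19r$,
$$G_k\xi_{k,i}\le-5c_k,\quad\text{that is,}\quad\xi_{k,i}\le-5r/\sqrt{nJ},\qquad\text{for all }i.\tag{4.6}$$

Consider the period during which $|s-s_k|\le19r$. Its duration is at least $19r/w$, and throughout it $\varphi(\tilde s)-\tau_k(\tilde s)\le10c_k$. If $\varphi$ is active at some moment of this period, then (4.4) gives $G_k\xi_{k,i}\le-10c_k+5J\zeta_k\le-5c_k$ for all $i$.

Otherwise only pieces of window $k$ are active, so $\sum_iG_k\xi_{k,i}$ decreases at rate $G_k^2$. It thus falls by at least $19Jc_k$. At some moment, one coordinate is strictly decreasing and satisfies $G_k\xi_{k,i}<-10c_k$. Its piece is then active, so $G_k\xi_{k,j}\le G_k\xi_{k,i}+5J\zeta_k\le-5c_k$ for all $j$. This proves (4.6).

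**Step 3: the wells and the tail.** Let $k$ be the last window of stage $h$. Put $s_h^*=s_k+45r_h$, and let $x_h^*$ be the point of the curve with $s=s_h^*$. Define
$$P_h(s,\xi)=\frac{5w_h}{r_h}(s-s_h^*)_+^2\left[1-\eta\left(\frac{2\|(s,\xi)-x_h^*\|}{r_h}-1\right)\right],\qquad P_0=0.$$
The function $P_h$ is supported in $\mathcal B(x_h^*,r_h)$, and $[P_h']_\nu=O(w_h/r_h^\nu)=O(1)$.

Take $V$ from Lemma 6 with $\bar\Delta\le L<2\bar\Delta$. Let $W(z)=\psi(\operatorname{dist}(z,[-1,\infty)^L))$, where $\psi(0)=0$ and $\psi'(t)=\min\{t,1\}$. Then $W$ is convex, and $W'$ is bounded by one and $1$-Lipschitz. For $0\le h\le m$, set
$$\bar f_h(s,\xi,z)=F(s,\xi)+P_h(s,\xi)-\eta\big((s-\bar s)/\bar\Delta\big)V(z)+W(z).$$
By (4.1) and Lemma 6, $[\bar f_h']_\nu=O(1)$. Also, $\bar f_h(0)\le0$ and $\bar f_h\ge-O(\bar\Delta)$.

For $h\ge1$, the curve of $\bar f_h$ has $z=0$ and follows the curve of $F$ to $x_h^*$. This takes time at most $100\sum_{i\le h}n_ir_i/w_i$. Afterwards $\xi$ is constant and $\dot s=w_h(1-10(s-s_h^*)/r_h)$. Thus $s\le s_h^*+r_h/10$ forever, and the speed is at most $1/10$ after a further time $r_h$.

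A ball of radius $r_h/10$ centered on this curve lies either in $\{s\le s_h^*\}$ or within distance $r_h/5$ of $(x_h^*,0)$. On such a ball, $\bar f_h$ equals the convex function $F+5w_hr_h^{-1}(s-s_h^*)_+^2+W$. Hence $\bar f_h$ is $r_h/10$-locally convex.

We also have
$$\|\bar f_0'(s,\xi,z)\|\ge1\qquad\text{if }z_L\le1.\tag{4.7}$$
For $s\le\bar s+\bar\Delta$, this holds because $\tilde s\le\bar s+2\bar\Delta$, so that $\partial_s\bar f_0\le-1$. For larger $s$, the gradient in $z$ is $-V'+W'$, a sum of two nonpositive vectors. If some $z_i<-2$, then $\|W'\|=1$. Otherwise Lemma 6.c) applies.

**Step 4: rotation and truncation.** For $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, put $f_h(x)=\bar f_h(s,U^\top y)$, where $U$ is a uniformly random matrix with orthonormal columns. There is $\Gamma\ge1$, independent of $U$ and $d$, such that
$$\|f_h'(x)\|\le\Gamma,\qquad|f_h(x)|\le\Gamma(1+\|x\|),\qquad\langle f_0'(x),x\rangle\ge-\Gamma.$$
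The last bound holds because $F+W$ is convex and bounded below, $\eta'$ has compact support, and Lemma 6.b) applies. Define
$$\tilde f_h(x)=\left[1-\eta\left(\frac{\|x\|}Y-2\right)\right]f_h(x)+C\Gamma Y\int_0^{\|x\|/Y-1}\eta(t)\,dt.$$
This equals $f_h$ for $\|x\|\le Y$, and is independent of $U$ and $h$ for $\|x\|\ge3Y$. The computation behind (4.1) shows that the Hölder constant grows by $O(\Gamma Y^{-\nu})$. Choose $Y\ge2\Gamma$ so large that this increase is at most one and all the tubes lie in $\mathcal B(0,Y)$. The gap is still $O(\bar\Delta)$.

For $\|x\|\le2Y$, the gradient of $\tilde f_0$ is $f_0'(x)$ plus a nonnegative multiple of $x$. Hence $\|\tilde f_0'\|^2\ge\|f_0'\|^2-(\Gamma/Y)^2$ there. For $\|x\|\ge2Y$, we have $\|\tilde f_0'\|\ge1$ if the absolute constant $C$ is large enough. By (4.7), $\|\tilde f_0'(x)\|\ge1/2$ whenever $z_L\le1$ or $\|x\|\ge2Y$.

**Step 5: what the queries reveal.** Fix the random seed of the method, and let $q=\lfloor\frac m8\min_iN_i\rfloor\le L$. Consider the following ideal run. At a query $(s,y)$, *release* the next column of $U$ in the $z$-block. If $s\in I_k$, also release the next column of block $k$, if one remains. Answer according to $\tilde f_0$, with all unreleased pieces deleted from $F_0$ and all unreleased $z$-coordinates set to zero.

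These answers depend only on released columns. Given the past, each unreleased column $u$ is therefore uniform on the unit sphere orthogonal to the released ones. For a query with $\|x\|\le3Y$, it follows that $\mathbb E\langle u,y\rangle^2\le9Y^2/(d-1-2q)$. By Chebyshev's inequality and a union bound, the following event has probability at least $0.99$ when $d$ is large. At every such query, all coordinates not released before it have absolute value at most
$$\min\Big\{\tfrac14,\ \min_k\zeta_k/G_k,\ \min_hr_h/\sqrt{N_h}\Big\}.$$

On this event the ideal answers are the true answers for $\tilde f_0$. Indeed, unreleased pieces of windows not containing $s$ are inactive by (4.5). In the window containing $s$, (4.4) shows that the piece just released exceeds every later piece at $\tilde x$ by at least $\zeta_k$. Deleting inactive pieces changes neither the minimizer nor the value in (4.3). Finally, Lemma 6.d) and the definition of $W$ show that the unreleased $z$-coordinates have no effect near the query. By Step 4, every gradient returned has norm at least $1/2$.

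Call stage $h$ *heavy* if the ideal run releases more than $N_h/2$ of its columns. At most $m/4$ stages are heavy. If stage $h$ is not heavy, then (4.6) shows that, on the above event, each query with $\|x\|\le3Y$ has
$$\|(s,\xi)-x_h^*\|\ge\frac{4r_h}{\sqrt{N_h}}\sqrt{\frac{N_h}2}>r_h.$$
So the run on $\tilde f_h$ also coincides with the ideal run. For a uniformly random $h$, this happens with probability at least $3/4-0.01>2/3$. By averaging, some fixed $(h,U)$ has the property that, with probability at least $2/3$ over the seed, all $q$ gradients have norm at least $1/2$.

To finish, replace $\tilde f_h$ by $4a\tilde f_h(\cdot/a)$, where $a\ge10$ depends only on $\nu$ and is large enough to make the Hölder constant at most one. This multiplies gradients by $4$, lengths by $a$, the gap by $4a$ and times by $a/4$. ∎

### 4.3 Optimality and the price of adaptivity

We fix $c_\nu=1/(3\kappa)$ in (3.9).

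**Theorem 8.**

a) For every $r>0$, the complexity of $\mathcal P(r)$ is $\Theta(N(r))$.

b) For every admissible $(T,r)$, the complexity of $\mathcal P(T,r)$ is $\Theta(N(T,r))$.

c) There are $c,M_0>0$, depending only on $\nu$, such that the following holds for $M\ge M_0$. For every randomized method, which may depend on $H,\nu,\Delta,\epsilon$, there is an admissible $(T,r)$ such that the method does not solve $\mathcal P(T,r)$ within $cN(T,r)(\log M)^\theta$ calls.

*Proof.* The upper bounds are Theorems 4 and 5.a). For the lower bounds we may assume that $\Delta=M$ is large. We apply Proposition 7 with $\bar\Delta=\Delta/\kappa$, and use
$$\tfrac12\big[n_h^{1+\nu}r_h^\nu/w_h\big]^\omega\le N_h\le\big[n_h^{1+\nu}r_h^\nu/w_h\big]^\omega.\tag{4.8}$$

For b), take $m=1$, $w_1=\sqrt{\Delta/T}$, $r_1=r$ and $n_1=\lfloor c_\nu w_1T/r\rfloor$. Admissibility gives $w_1\ge1$, $r_1\ge w_1^{1/\nu}$ and $n_1\ge1$. Moreover, $n_1r_1w_1\le c_\nu\Delta$ and $\kappa(r_1+n_1r_1/w_1)\le T$. By (4.8), $N_1=\Omega(N(T,r))$ and $N_1\le c_\nu N(T,r)\le\bar\Delta$. Proposition 7 now gives the claim.

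For a) with $r\le c_\nu\Delta$, apply b) with $T=\Delta$ and radius $\max\{r,\Delta^{(1-\nu)/2}\}$. This pair is admissible, and its value of (1.4) equals $N(r)$.

If $r>c_\nu\Delta$, then $N(r)=O(\Delta^{\nu\omega})$, and the classical convex instance suffices. Let $G=\sqrt J$ and $\zeta=G^{1+1/\nu}$, and smooth
$$F_0(\xi)=\max\Big\{-8J\zeta,\ \max_{i\le J}(G\xi_i-4i\zeta)\Big\}$$
as in (4.3). The result is convex, has a bounded steepest descent curve, and has gap $O(J^{1/(\nu\omega)})$. While $|G\xi_J|\le\zeta$, the constant piece is inactive, so the gradient has norm at least $G/\sqrt J=1$. Apply Steps 4 and 5, with $Y$ large enough to contain the tube of radius $r$ and with one column released per query. They show that $J$ queries do not suffice, and we may take $J=\Omega(\Delta^{\nu\omega})$.

For c), put $m=\lfloor\frac\nu{100}\log_2\Delta\rfloor$, $B=\Delta^{1/4+\nu}$, and
$$w_h=2^{m-h},\qquad T_h=\frac{\Delta}{mw_h^2},\qquad r_h=\frac{T_h(\Delta T_h)^{\nu/2}}B,\qquad n_h=\left\lfloor\frac{c_\nu w_hT_h}{r_h}\right\rfloor.$$
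For large $\Delta$ we have
$$w_1\le\Delta^{\nu/100},\quad\Delta^{0.97}\le T_h\le\Delta,\quad\Delta^{0.7}\le r_h\le\Delta^{0.75},\quad N(T_h,r_h)=B^\omega\le\Delta^{5/8}.$$
Hence all pairs $(T_h,r_h)$ are admissible, $n_h\ge1$ and $r_h\ge w_1^{1/\nu}$. Furthermore,
$$\sum_hn_hr_hw_h\le c_\nu\Delta,\qquad\kappa\Big(r_h+\sum_{i\le h}\frac{n_ir_i}{w_i}\Big)\le\kappa c_\nu\Big(1+\frac43\Big)T_h\le T_h.$$
Since $w_hT_h=\sqrt{\Delta T_h/m}$, (4.8) gives $N_h=\Theta(B^\omega m^{-\nu\omega/2})$. In particular, $\sum_hN_h\le\bar\Delta$. Proposition 7 therefore yields a problem in some $\mathcal P(T_h,r_h)$ on which the method needs
$$\Omega\big(B^\omega m^{1-\nu\omega/2}\big)=\Omega\big(N(T_h,r_h)(\log M)^\theta\big)$$
calls. ∎

Two remarks are in order. First, admissible pairs satisfy $N(T,r)\le M$, so Theorems 5.b) and 8.c) match and establish (1.5). The fractional exponent has a simple origin. A method must allow for logarithmically many possible finishing times, but the corresponding parts of the curve share one gap $\Delta$, so they cannot all be fully difficult.

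Second, each hard function agrees on its tube with a globally convex function, by Step 3. The optimal convex rate thus depends on convexity far from the steepest descent curve, up to a distance of order $\Delta/\epsilon$.

## 5 Concluding Remarks

We have determined how much convexity near the steepest descent curve reduces the complexity of nonlinear programming with Hölder continuous gradients. When problems are classified by their gap and their radius of convexity, one parameter free method is optimal over the whole range between the convex and nonconvex cases. When the descent time is added to the classification, uniform optimality is impossible, and its exact price is (1.5). The constants in these results depend on $\nu$, and the lower bounds require high dimension. We have not treated $\nu=0$, or the classes $\mathcal P(T,r)$ outside the range (3.9).

## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS, 2018.

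[2] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.* 28, 2018.

[5] Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.

[6] R. Dixit, M. Gürbüzbalaban and W. U. Bajwa. Accelerated gradient methods for nonconvex optimization: escape trajectories from strict saddle points and convergence to local minima. arXiv:2307.07030.

[7] O. Elkabetz and N. Cohen. Continuous vs. discrete optimization of deep neural networks. NeurIPS, 2021.

[8] S. Ghadimi, G. Lan and H. Zhang. Generalized uniformly optimal methods for nonlinear programming. *J. Sci. Comput.* 79, 2019.

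[9] B. Woodworth and N. Srebro. Lower bound for randomized first order convex optimization. Preprint, 2017.

[10] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.

[11] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149, 2015.

[12] G. Lan, Y. Ouyang and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.

[13] J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.

[14] C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* 20, 2020.

[15] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[16] Y. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.* 152, 2015.

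[17] R. H. Nochetto, G. Savaré and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.* 53, 2000.

[18] N. Pelleriti, M. Shiran, D. Martínez-Rubio, M. Zimmer and S. Pokutta. Optimal gradient-norm minimization in non-Euclidean Hölder-smooth convex optimization. arXiv:2609.01122.

[19] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* 7, 1999.

[20] H. Xiong, Y. Chi, B. Hu and W. Zhang. Analytical convergence regions of accelerated gradient descent in nonconvex optimization under regularity condition. arXiv:1810.03229.

[21] H. Zhou, C. Liu and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
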